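# Calibration to Every Order using Stochastic Gradient Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient samplers are tuned for uncertainty quantification by matching the sandwich covariance. With $N$ observations, however, the sandwich Gaussian itself has one-sided coverage errors of order $N^{-1/2}$. Classical corrections remove these errors for one scalar at a time. The corrected limits for different linear contrasts are generally not the quantiles of any joint distribution, so no sampler can reproduce them. This paper shows that the obstruction can be overcome. For every $k$, preconditioned stochastic gradient descent, followed by Gaussian smoothing and the rejection of a vanishing fraction of draws, has calibration error $O(N^{-k})$ over all linear contrasts and all credibility levels. The result allows misspecification, non-convex losses and every batch size, and a draw costs $O(\log N)$ epochs. The statistical price is determined up to logarithmic factors. Higher-order calibration down to level $\alpha_0$ requires a squared standardized Wasserstein distance of order $1/(N\alpha_0+\sqrt N)$ from the sandwich Gaussian, and the procedure attains this rate.

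## 1 Introduction

A sampler returns one set of draws from which many questions can be answered. After a single run, a user can read off an interval for a coefficient, a difference of coefficients, or a linear predictor at a new covariate value. Under misspecification these intervals should still have their stated frequentist coverage.

Mandt et al. (2017) and Negrea et al. (2022) showed how to tune stochastic gradient descent (SGD) and its Langevin variant toward a chosen covariance. Wang, Ding and Huggins (2026) developed a discrete-time theory that keeps this tuning accurate for large batches and general losses. They assess calibration by a Kolmogorov–Smirnov distance to the uniform law, and use the sandwich Gaussian as the reference that a tuned sampler should reach.

That reference is only first-order accurate. This raises a question that better covariance tuning cannot answer: *how well calibrated can a sampler be?* Table 1 summarizes the existing approaches. To my knowledge, no method was known to give a single distribution that is calibrated to arbitrary order for all contrasts in a general misspecified model.

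**Table 1.** Approaches to calibration. *Joint:* do all intervals come from one distribution? *General:* is misspecification allowed? *Error:* generic one-sided coverage error.

| Approach | Joint | General | All contrasts | Error |
|---|---|---|---|---|
| Sandwich Gaussian, the target of covariance tuning | ✓ | ✓ | ✓ | $N^{-1/2}$ |
| Probability matching priors | ✓ | ✗ | ✗ | $N^{-1}$ |
| Edgeworth inversion, iterated bootstrap | ✗ | ✓ | one at a time | $N^{-k}$ |
| This paper | ✓ | ✓ | ✓ | $N^{-k}$ |

The contributions are the following.

1. **(major)** Target distributions calibrated to any prescribed order, over all contrasts and levels, and an SGD procedure that samples them (Theorem 4.1 and Algorithm 1).
2. **(major)** A lower bound for every procedure, showing that these targets are as close to the sandwich Gaussian as such calibration permits, up to logarithms (Theorem 4.2).
3. **(minor)** Any fixed number of draws already gives intervals of the same accuracy (Corollary 4.3). Linear contrasts cannot be enlarged to all smooth functionals (Proposition 4.4).

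## 2 Background

### 2.1 Setting

Let $x_1,\dots,x_N$ be i.i.d. from $P_\star$, and let $\ell(x,\theta)$ be a loss with $\theta\in\mathbb R^D$. The dimension $D$ is fixed. The estimand $\theta_\star$ and the estimator $\hat\theta$ are stationary points of the population and empirical losses. Put
$$\hat{\mathcal J}=\frac1N\sum_n\nabla^2\ell(x_n,\hat\theta),\qquad \hat{\mathcal I}=\frac1N\sum_n\nabla\ell(x_n,\hat\theta)\nabla\ell(x_n,\hat\theta)^\top .$$
Let $\hat C$ be the Cholesky factor of the sandwich $\hat{\mathcal S}=\hat{\mathcal J}^{-1}\hat{\mathcal I}\hat{\mathcal J}^{-\top}$. The population versions are $\mathcal J_\star,\mathcal I_\star,C_\star$.

Write $\varepsilon=N^{-1/2}$. The standardized parameter $u$ and standardized gradients $f_n$ are defined by
$$\theta=\hat\theta+\varepsilon\hat Cu,\qquad f_n(y)=\hat C^{-1}\hat{\mathcal J}^{-1}\nabla\ell(x_n,\hat\theta+\hat Cy).$$
The averages of $f_n(0)$, $\nabla f_n(0)$ and $f_n(0)f_n(0)^\top$ over $n$ are $0$, $I$ and $I$. Let $\hat m$ be the list of averages of products of entries of the arrays $\nabla^jf_n(0)$, $j\ge0$, and let $m$ be its population version. Each formula below uses finitely many entries of this list.

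For a batch size $1\le B\le N$, take the step size matrix $\lambda\hat{\mathcal J}^{-1}$ with $\lambda=2B/(N+B)$. This solves the discrete-time covariance equation of Wang, Ding and Huggins (2026) for the target $\hat{\mathcal S}/N$ when the gradient noise is evaluated at $\hat\theta$. In standardized coordinates, SGD is
$$u_t=\Pi\Big[u_{t-1}-\varepsilon(2-\lambda)\sum_{b=1}^Bf_{I_{tb}}(\varepsilon u_{t-1})\Big].\tag{1}$$
The indices $I_{tb}$ are independent and uniform. The projection $\Pi$ onto the ball of radius $N^{1/4}$ keeps a non-convex chain near $\hat\theta$.

### 2.2 Calibration

A *procedure* assigns a distribution $Q$ on $\mathbb R^D$ to the data and, possibly, to auxiliary random variables. For $v\ne0$, let
$$U_v=Q\{\theta:v^\top\theta\le v^\top\theta_\star\}.$$
Credible limits for $v^\top\theta$ have exact coverage when $U_v$ is uniform. Define
$$\mathrm{Cal}_{\alpha_0}=\sup_{v\neq0}\ \sup_{\alpha_0\le\alpha\le1-\alpha_0}\big|\mathbb P(U_v\le\alpha)-\alpha\big| .$$
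Thus $\mathrm{Cal}_0$ is the largest Kolmogorov–Smirnov error over contrasts.

Calibration should not be bought with needlessly wide or noisy intervals. If $Q^u$ is the law of $u$ under $Q$, the departure from the sandwich Gaussian is measured by
$$\mathrm{Dist}=\mathbb E\big[1\wedge W_2^2\big(Q^u,\mathcal N(0,I)\big)\big].$$
The integrand is taken to be one when the standardization is undefined.

The standard normal distribution function and density are $\Phi$ and $\phi$, and $\phi_D$ is the density of $\mathcal N(0,I_D)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-r})$ for every $r$.

## 3 Calibration Targets

**Gaussian targets.** The sandwich Gaussian is first-order correct under misspecification (White, 1982; Müller, 2013). Recent work gives quantitative Gaussian approximations for constant-step SGD (Z. Wang et al., 2026; Seo, 2026). These results control the distance from the sampler to a Gaussian. They do not reduce the coverage error of that Gaussian.

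**Matching priors.** In a correctly specified scalar model, Jeffreys' prior reduces the error to $O(N^{-1})$ (Welch and Peers, 1963). With several parameters, each functional imposes a differential equation on the prior, and these equations need not have a common solution (Peers, 1965; Datta, 1996).

**Scalar corrections.** Inverting an Edgeworth expansion gives limits of any order for one functional (Hall, 1983; Withers, 1983). So does iterating the bootstrap (Beran, 1987; Hall and Martin, 1988). A joint law whose projections are all calibrated is a confidence distribution in the linear sense of Singh et al. (2007).

Scalar corrections do not assemble into such a law. For a multivariate mean, the corrected distribution function in a standardized unit direction $a$ is (Hall, 1992)
$$\Phi(z)-\varepsilon\,\gamma(a)\,\frac{2z^2+1}{6}\,\phi(z),\tag{2}$$
where $\gamma(a)$ is the skewness in that direction. The mean of (2) is $\varepsilon\gamma(a)/2$, which is cubic in $a$. The means of the projections of a joint distribution are linear in $a$. This is one of the moment conditions on the range of the Radon transform (Helgason, 1999), and further conditions fail at higher orders.

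## 4 New Targets for Calibrated Sampling

There are two ways around this obstruction. One can perturb the distribution at random and use the fact that coverage is a nonlinear function of the perturbation. One can also restore the moment conditions in tails that will not be reported. Both constructions use the following local assumptions.

**(A)** On a closed ball $\Theta$ around $\theta_\star$, the function $\ell(x,\cdot)$ is $C^\infty$. For each $j\ge1$, $\sup_\Theta\|\nabla^j\ell(x_1,\theta)\|$ has finite moments of all orders.

**(B)** $\mathbb E\nabla\ell(x_1,\theta_\star)=0$, and $\mathcal J_\star,\mathcal I_\star$ are positive definite. For each $r>0$, w.o.p. $\hat\theta$ is a stationary point of the empirical loss within distance $r$ of $\theta_\star$.

**(C)** $P_\star$ dominates a positive multiple of the law of $X(w)$, where $w$ is uniform on a closed cube. The function $\nabla\ell(X(w),\theta)$ is $C^\infty$ in $(w,\theta)$, and the vectors $\nabla\ell(X(w),\theta_\star)$ lie in no affine hyperplane.

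Assumption (C) plays the role of Cramér's condition. It allows discrete responses when the covariates are continuous, since the response can be held fixed on the cube. No convexity is assumed, so robust losses such as the $\beta$-divergence loss are allowed.

**Theorem 4.1.** *Assume (A)–(C), and fix an integer $k\ge2$. Let $Q$ be the law of the first draw returned by Algorithm 1, given the data and the offline step. There are constants $A=A(D,k)$ and $C$, independent of $N$, $B$ and $\alpha_0$, such that the following hold for all $N\ge3$ and $1\le B\le N$.*

*(i) With the all-level target, which depends on a fixed finite number of coin tosses,*
$$\mathrm{Cal}_0\le CN^{-k},\qquad \mathrm{Dist}\le CN^{-1/2}.$$

*(ii) If $N^{-1/2}\log^AN\le\alpha_0\le1/4$, then with the central target, which depends on the data alone,*
$$\mathrm{Cal}_{\alpha_0}\le CN^{-k},\qquad \mathrm{Dist}\le C\,\frac{\log^A(1/\alpha_0)}{N\alpha_0}.$$

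*Each draw takes $O(N\log N)$ gradient evaluations in expectation.*

In both cases $\mathrm{Dist}\to0$, so the intervals have the same asymptotic width as sandwich intervals. Neither bound on $\mathrm{Dist}$ can be improved by more than logarithmic factors, even for estimating a mean.

**Theorem 4.2.** *Let $D=2$ and $\ell(x,\theta)=\|x-\theta\|^2/2$. Let the coordinates of $x_n$ be independent exponential variables with means $\theta_\star\in[1,2]^2$. There is $c>0$ such that, for $N\ge1/c$, $0\le\alpha_0\le c$ and every procedure,*
$$\sup_{\theta_\star}\mathrm{Cal}_{\alpha_0}\le\frac{c}{\sqrt{N\log N}}\quad\Longrightarrow\quad\sup_{\theta_\star}\mathrm{Dist}\ge\frac{c}{N\alpha_0+\sqrt N\log^{5/2}N}.$$

The price of calibration therefore grows as the reported levels become more extreme, and saturates near $\alpha_0=N^{-1/2}$.

Calibration at all levels also removes the need for a large Monte Carlo sample.

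**Corollary 4.3.** *In case (i) of Theorem 4.1, let $\vartheta_1,\dots,\vartheta_J$ be successive draws. For $v\ne0$, let $Y_{(i)}$ be the $i$th smallest of the values $v^\top\vartheta_j$. Then*
$$\Big|\mathbb P\big(v^\top\theta_\star<Y_{(i)}\big)-\frac{i}{J+1}\Big|\le CJN^{-k}.$$

For example, the range of 39 draws is an equal-tailed 95% interval with error $O(N^{-k})$, whichever contrast is chosen.

The assumptions are preserved by smooth changes of coordinates, so the contrasts may be linear in any parameterization fixed in advance. They cannot be replaced by all smooth functionals. The next statement is a version of the curvature phenomenon of Stein (1959) and Fraser (2011).

**Proposition 4.4.** *Let $x_n\sim\mathcal N(\theta_\star,I_2)$, with squared loss and $\theta_\star\in[0,1]\times\{0\}$. Suppose $\sup_{\theta_\star}\mathrm{Dist}\to0$. Then, for large $N$, the worst-case Kolmogorov–Smirnov calibration error of at least one of the functionals $\theta_1\pm\theta_2^2$ is at least $cN^{-1/2}$.*

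The rest of this section gives the ingredients of Theorem 4.1. All proofs are in Appendix A.

### 4.1 Coverage Analysis

For $v\ne0$, put
$$a=\frac{C_\star^\top v}{\|C_\star^\top v\|},\qquad \hat a=\frac{\hat C^\top v}{\|\hat C^\top v\|},\qquad T=\frac{\sqrt N\,v^\top(\theta_\star-\hat\theta)}{\|\hat C^\top v\|}.$$
Then $U_v=Q^u\{\hat a^\top u\le T\}$. The first task is to choose these half-space masses, without yet requiring that they come from a distribution.

A *correction* is a function $E(a,z,m)=\phi(z)\times\text{polynomial}$ satisfying $E(-a,-z,m)=-E(a,z,m)$. The *small variables* are $\varepsilon$ and finitely many variables of the form $\varepsilon^{j/2}\omega$. Here $j\ge1$ is an integer, and each such variable has its own fair sign $\omega$, independent of everything else. A *template* $F(a,z,m)$ is $\Phi(z)$ plus a finite sum of corrections, each multiplied by a nonconstant monomial in the small variables.

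**Proposition 4.5.** *Assume (A)–(C).*

*(a) For each template $F$ there are corrections $E_1,E_2,\dots$, depending only on $F$ and $D$, such that for every $K$*
$$\mathbb P\{F(\hat a,T,\hat m)\le\Phi(z)\}=\Phi(z)+\sum_{j=1}^{K-1}\varepsilon^jE_j(a,z,m)+O(\varepsilon^K),\tag{3}$$
*uniformly in $v$ and $z$.*

*(b) Let $L$ be a correction, and let $G=\sum_i\omega_iG_i$, where the $G_i$ are corrections and the $\omega_i$ are new signs. Adding $\varepsilon^{j/2}G+\varepsilon^jL$ to $F$ leaves the terms of (3) of order less than $j$ unchanged. It replaces $E_j$ by*
$$E_j-L+\frac{\mathbb E_\omega[G\,\partial_zG]}{\phi}.\tag{4}$$

Taking $G=0$ and $L=E_j$ is the Edgeworth inversion of Hall (1983) and Withers (1983). The last term of (4) supplies the additional freedom needed here.

### 4.2 From Templates to Distributions

For a multi-index $\beta\ne0$ and a unit vector $a$,
$$\int_{a^\top y\le z}\partial^\beta\phi_D(y)\,dy=a^\beta\,\Phi^{(|\beta|)}(z).\tag{5}$$
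Call a correction *coherent* if it is a linear combination of the right-hand sides of (5), with coefficients polynomial in $m$. A coherent correction is the half-space mass function of a signed density. The correction in (2) is generally not coherent. Products of coherent corrections, however, supply everything that is missing.

**Lemma 4.6.** *For every correction $E$ there are coherent corrections $L,G_1,\dots,G_r$ such that, with $G=\sum_i\omega_iG_i$,*
$$E=L-\mathbb E_\omega[G\,\partial_zG]/\phi\qquad\text{whenever }\|a\|=1.$$

For (2), the random part perturbs the mean and the covariance of the Gaussian by correlated amounts of order $N^{-1/4}$. The first perturbation is linear in $a$ and the second is quadratic. Their covariance provides the cubic term.

**The all-level target.** Start from $F=\Phi$. For $j=1,\dots,2k-1$, apply Lemma 4.6 to the current $E_j$, and add $\varepsilon^{j/2}G+\varepsilon^jL$ to $F$. By Proposition 4.5, the final template satisfies
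$$\sup_{v\ne0}\sup_{0\le\alpha\le1}\big|\mathbb P\{F(\hat a,T,\hat m)\le\alpha\}-\alpha\big|=O(N^{-k}).\tag{6}$$
By (5), $F(a,z,\hat m)$ is the half-space mass function of a signed density $q$ of total mass one. The ratio $q/\phi_D$ is one plus a polynomial whose coefficients are $O(N^{-1/4})$ for bounded $\hat m$.

The second construction uses the freedom in the interior Radon problem (Natterer, 1986).

**Lemma 4.7.** *For every correction $E$ there is $A_0$ with the following property. For $R\ge1$ and $m$ in a bounded set, there is a smooth function $\nu$, supported in $\|y\|\le R+1/R$, with $\int\nu=0$ and $\|\nu\|_\infty\le CR^{A_0}$, such that*
$$\int_{a^\top y\le z}\nu(y)\,dy=E(a,z,m)\qquad(\|a\|=1,\ |z|\le R).$$

**The central target.** Run the same induction with $G=0$ and $L=E_j$. This gives a template $F=\Phi+\sum_{j<2k}\varepsilon^jL_j$ satisfying (6). Choose $R$ by $\Phi(-R)=\alpha_0/2$. Apply Lemma 4.7 to each $L_j$ at $m=\hat m$, and set $q=\phi_D+\sum_j\varepsilon^j\nu_j$.

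### 4.3 Analysis of the SGD Iterates

The last ingredient describes the exact nonlinear chain (1), including its state-dependent noise. It is in the tradition of the weak expansions of Talay and Tubaro (1990) and Dieuleveut et al. (2020), and it is uniform in the batch size.

Fix $s\in(0,1)$, which may be small. Let $y_t=\sqrt{1-s^2}\,u_t+s\xi_t$, where the $\xi_t$ are independent standard normal vectors.

**Proposition 4.8.** *Assume (A) and (B). For every $k$ there are $t_0=O(\lambda^{-1}\log N)$ and a finite expansion $p=\phi_D(1+\sum_{j\ge1}\varepsilon^j\pi_j)$ such that, w.o.p.,*
$$\|\text{density of }y_t-p\|_{L^1}\le CN^{-k},\qquad \mathbb E\big[\|y_t\|^4\mid\text{data}\big]\le C$$
*for all $t\ge t_0$ and all starting points $\|u_0\|\le N^{1/4}$. The $\pi_j$ are polynomials computed from $\hat m$, $\lambda$ and $s$. Their degrees are bounded, and so are their coefficients for bounded $\hat m$, uniformly in $B$.*

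## 5 A Procedure for Higher-order Calibrated Sampling

Set $\kappa=1/\log N$. Define $w(y)=q(y)/p(y)$ if $\|y\|\le\log N$ and this ratio lies in $[1-\kappa,1+\kappa]$. Otherwise set $w(y)=1$.

> **Algorithm 1: SGD with higher-order calibration**
>
> **Input:** data, $\hat\theta$, batch size $B$, order $k$, smoothing parameter $s$, choice of target.
>
> **Step 1: Offline calibration**
> 1. Compute $\hat{\mathcal J}$, $\hat C$ and the required entries of $\hat m$. If the standardization is undefined, return $\hat\theta$.
> 2. For the all-level target, toss the signs once and keep them for all draws.
> 3. Form $q$ as in Section 4.2 and $p$ as in Proposition 4.8.
>
> **Step 2: Sampling.** Start at $u=0$ and repeat:
>
> 4. Advance (1) by $t_0$ steps.
> 5. Set $y=\sqrt{1-s^2}\,u+s\xi$, with a new $\xi\sim\mathcal N(0,I)$.
> 6. With probability $(1-\kappa)w(y)$, output $\hat\theta+\varepsilon\hat Cy$.

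Step 1 takes two passes through the data. Its formulas do not depend on the loss or on $P_\star$, which enter only through $\hat m$. A round of Step 2 uses $Bt_0=O(N\log N)$ gradients, because $B/\lambda\le N$. A draw is rejected with probability at most $2\kappa$.

The signs must be shared by all draws. Tossing them again for each draw would average $G$ out of $Q$ and remove the last term of (4).

## 6 Conclusion

A single stochastic gradient sampler can attain, for all linear contrasts, any order of coverage accuracy that the iterated bootstrap attains for one scalar. Misspecification, minibatch noise and large steps do not limit this order. The requirement that all intervals come from one distribution does have a cost, and Theorems 4.1 and 4.2 determine it up to logarithms.

The results are asymptotic in $N$ for fixed $D$, and I have not evaluated the constants numerically. The offline step uses moment arrays whose order grows with $k$. The targets could also be sampled by applying the rejection step to Gaussian draws, so the statistical gain comes from the target rather than from subsampling. An implementation that estimates the corrections from minibatches, together with a theory for growing dimension, remains open.

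## Appendix A: Proofs

The letter $\eta$ denotes a positive exponent, chosen small in terms of the expansion orders. Constants $C$ in factors $N^{C\eta}$ do not depend on $\eta$. It suffices to treat large $N$.

### A.1 Proof of Proposition 4.5

The reduction to polynomials follows Bhattacharya and Ghosh (1978). Splitting off a smooth component of the data law, as in Step 4, is a standard device (see Bally and Caramellino, 2016).

**Step 1: polynomial approximation.** Replace $\nabla\ell$ by the estimating function
$$g(x,\theta)=C_\star^{-1}\mathcal J_\star^{-1}\nabla\ell(x,\theta_\star+C_\star\theta),$$
and replace $v$ by $a$. The new Cholesky factor is $C_\star^{-1}\hat C$, so $f_n$, $\hat a$ and $T$ are unchanged. Now $\theta_\star=0$, and at zero we have $\mathbb Eg=0$ and $\mathbb E\nabla g=\mathbb Egg^\top=I$.

Let $Z(x)$ be a sufficiently long finite list of products of entries of the arrays $\nabla^jg(x,0)$. All moments of $Z$ are entries of $m$. Set
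$$Y=\varepsilon\sum_n\{Z(x_n)-\mathbb EZ\},\qquad T_0=\varepsilon\sum_na^\top g(x_n,0).$$
By (A), every moment of $Y$ is bounded in $N$, so $\|Y\|\le N^\eta$ w.o.p. The variable $T_0$ is linear in $Y$ and has variance one.

Let $\bar g$ be the empirical average of $g$. W.o.p. its derivatives up to any fixed order are bounded near zero, and $\|\nabla\bar g-I\|\le1/2$ on a small fixed ball. By (B), $\|\hat\theta\|\le2\varepsilon N^\eta$. On the ball of radius $4\varepsilon N^\eta$, the map $\theta\mapsto\theta-\bar g(\theta)$ contracts by a factor $O(\varepsilon N^\eta)$.

Iterate this map finitely many times from zero, with $\bar g$ replaced by a Taylor polynomial. This approximates $\hat\theta$, to any prescribed power of $\varepsilon$, by a polynomial in $(\varepsilon Y,m)$ that vanishes at $Y=0$. The quantities $\hat a$, $\varepsilon T$ and $\hat m$ are obtained by Taylor expansion in $\hat\theta$, matrix inversion and Cholesky factorization near $I$, and an inverse square root near one. Hence, w.o.p. and to any prescribed order, $(\hat a,T,\hat m)$ is a polynomial in $(\varepsilon,Y,a,m)$. Its value at $\varepsilon=0$ is $(a,T_0,m)$, and its coefficients depend only on $D$.

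**Step 2: the normal scale.** Write $F=\Phi+\phi r$. The Taylor series
$$\Phi(z+h)=\Phi(z)+\phi(z)\big(h-\tfrac12zh^2+\cdots\big)$$
has polynomial coefficients inside the parentheses, and its remainders are uniform in $z$. Inverting it to a finite order gives
$$h=r+\tfrac12zr^2+\cdots .\tag{7}$$
Substitute the approximations from Step 1. For any prescribed $K'$, w.o.p.,
$$F(\hat a,T,\hat m)=\Phi(W)+O(\varepsilon^{K'}),\qquad W=T_0+W_1.\tag{8}$$
Here $W_1$ is a polynomial in $(Y,a,m)$ and the small variables, and each of its monomials contains a small variable. In particular, $W_1=O(\varepsilon^{1/2})$ in every $L^p$.

**Step 3: low frequencies.** For $|\tau|\le N^\eta$, expand $e^{i\tau W_1}$ by Taylor's formula. The remainder after $l$ terms has expectation $O((\varepsilon^{1/2}N^\eta)^l)$. It remains to expand quantities $\mathbb E[Y^\beta e^{i\tau T_0}]$.

Up to constant factors, these are derivatives of $\chi(\varepsilon\xi)^N$, where $\chi$ is the characteristic function of $Z-\mathbb EZ$. Taylor's formula expresses $N\log\chi(\varepsilon\xi)$ as $-\xi^\top\mathrm{Cov}(Z)\xi/2$ plus a series in $\varepsilon$ whose coefficients are polynomial in $(\xi,m)$. Truncation at order $l$ leaves an error $O(\varepsilon^lN^{C\eta})$, also after differentiation in $\xi$.

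Evaluate at the vector $\xi$ for which $\xi^\top Y=\tau T_0$, and average over the signs. Only even powers of each sign survive, so only integer powers of $\varepsilon$ remain:
$$\mathbb Ee^{i\tau W}=e^{-\tau^2/2}\Big\{1+\sum_{j=1}^{K'-1}\varepsilon^jb_j(\tau,a,m)\Big\}+O(\varepsilon^{K'}).\tag{9}$$
The $b_j$ are polynomials. Setting $\tau=0$ shows that they may be taken to vanish there. Thus $e^{-\tau^2/2}b_j$ is the Fourier–Stieltjes transform of a function $E_j=\phi\times\text{polynomial}$.

**Step 4: high frequencies.** Fix a unit vector $a_0$. By (C), there is a sub-box of the cube on which one partial derivative of $a^\top g(X(w),0)$ has constant sign and is bounded away from zero, for all $a$ near $a_0$. Finitely many such neighborhoods cover the sphere, so it suffices to treat one.

Generate each observation from this sub-box with a fixed positive probability, and from the residual law otherwise. W.o.p. the number $M$ of observations from the sub-box is at least $cN$. For these observations, write the distinguished coordinate of $w$ as an affine function of $\Phi(\zeta_n)$, with $\zeta_n$ standard normal. Decompose
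$$\zeta_n=\tilde\zeta_n+\zeta/\sqrt M,\qquad \zeta=M^{-1/2}\sum\zeta_n .$$
The variable $\zeta$ is standard normal and independent of the $\tilde\zeta_n$. Condition on everything except $\zeta$.

Every $\zeta$-derivative of $Y$ of positive order is $O(1)$. W.o.p. the conditioning variables are such that at least half of the $\tilde\zeta_n$ lie in $[-1,1]$, and $\|Y\|\le2N^\eta$ throughout $|\zeta|\le2\log N$. On this interval $|\partial_\zeta T_0|\ge c$, because all its summands have the same sign. Every derivative of $W_1$ is $O(\varepsilon^{1/2}N^{C\eta})$. Hence $|\partial_\zeta W|\ge c/2$, and the derivatives of $W$ of each positive order are bounded.

Insert a smooth cutoff in $\zeta/\log N$ and integrate by parts $l$ times. For all $l$ and $r$,
$$|\mathbb Ee^{i\tau W}|\le C_l|\tau|^{-l}+C_rN^{-r}.$$
Therefore (9) holds for all real $\tau$.

**Step 5: proof of (a).** Esseen's inequality (Feller, 1971, §XVI.3) bounds the uniform distance between a distribution function $F_1$ and a smooth signed approximation $F_2$ by
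$$C\int_{-H}^{H}\frac{|\hat F_1(\tau)-\hat F_2(\tau)|}{|\tau|}\,d\tau+\frac{C\|F_2'\|_\infty}{H},$$
where hats denote Fourier–Stieltjes transforms. Take $H=N^{K'}$. For $|\tau|\le1/H$, the numerator is $O(|\tau|)$. Elsewhere use (9). This gives the expansion (3) for $\mathbb P(W\le z)$, with error $O(\varepsilon^{K'}\log N)$.

As a function of $\alpha=\Phi(z)$, each $E_j$ has a square-integrable derivative, so it is Hölder continuous of order $1/2$. The error in (8) therefore changes the probability by $O(\varepsilon^{K'/2})$. Take $K'=2K$.

Replacing $v$ by $-v$ replaces $F(\hat a,T,\hat m)$ by one minus itself. Consequently $E_j(-a,-z,m)=-E_j(a,z,m)$ for all values that arise from a model. We may replace $E_j$ by its odd part, which is a correction.

**Step 6: proof of (b).** Let $W'$ correspond to the modified template. By (7), in every $L^p$,
$$W'-W=\varepsilon^{j/2}A_1+\varepsilon^jA_2+o(\varepsilon^j).$$
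Here $A_1$ is linear in the new signs, and
$$A_1=\frac G\phi+o(1),\qquad A_2=\frac L\phi+\frac{zG^2}{2\phi^2},$$
with the right-hand sides evaluated at $(a,T_0,m)$. The new signs are independent of $W$, so $\mathbb E[A_1e^{i\tau W}]=0$. For fixed $\tau$, the central limit theorem and the moment bounds give
$$\varepsilon^{-j}\big(\mathbb Ee^{i\tau W'}-\mathbb Ee^{i\tau W}\big)\to\int e^{i\tau z}\,\mathbb E_\omega\Big[i\tau\Big(L+\frac{zG^2}{2\phi}\Big)-\frac{\tau^2G^2}{2\phi}\Big]dz .$$
The limit is the Fourier–Stieltjes transform of
$$\mathbb E_\omega\Big[-L-\frac{zG^2}{2\phi}+\partial_z\frac{G^2}{2\phi}\Big]=-L+\frac{\mathbb E_\omega[G\,\partial_zG]}{\phi}.$$
Comparing with (9) proves (b). ∎

### A.2 Proof of Lemma 4.6

Representations add if independent signs are used. It therefore suffices to treat $E=c(m)a^\beta z^l\phi(z)$, where $d=|\beta|$ and $d+l$ is odd. Multiplying by powers of $\|a\|^2$ and expanding, we may assume $d\ge\max(l+1,2)$.

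Let $\mathcal P_n$ be the space of polynomials of degree at most $n$ with the parity of $n$. Its dimension is $\lfloor n/2\rfloor+1$. Let $H_i$ be the Hermite polynomials, so that $\Phi^{(i+1)}=(-1)^iH_i\phi$. For $0\le i\le n/2$, the lowest Hermite component of $H_iH_{n-i}$ is a nonzero multiple of $H_{n-2i}$. These products thus form a basis of $\mathcal P_n$.

The map $P\mapsto(\phi^2P)'/\phi^2=P'-2zP$ is injective from $\mathcal P_{d-2}$ to $\mathcal P_{d-1}$. If $d$ is even, it is onto by dimension. If $d$ is odd, its image has codimension one and is annihilated by integration against $\phi^2$. In that case $H_{d-1}$ lies outside the image, since
$$\int H_{d-1}\phi^2=\pm\int\big(\phi^{((d-1)/2)}\big)^2\ne0 .$$
In both cases, $z^l\phi$ is a linear combination of $\Phi^{(d)}$ and the functions $(\Phi^{(d_1)}\Phi^{(d_2)})'/\phi$, where $d_1+d_2=d$ and $d_1,d_2\ge1$.

The term containing $\Phi^{(d)}$ is coherent. It remains to represent
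$$E=-c(m)\,a^{\beta_1+\beta_2}\,\big(\Phi^{(d_1)}\Phi^{(d_2)}\big)'/\phi,\qquad |\beta_i|=d_i .$$
Using multinomial coefficients and independent signs, define
$$V_i(a)=\omega_0a^{\beta_i}+\sum_{|\beta|=d_i}\Big\{\binom{d_i}{\beta}-\mathbf 1(\beta=\beta_i)\Big\}^{1/2}\omega_{i\beta}\,a^\beta .$$
Then $\mathbb E_\omega V_i^2=\|a\|^{2d_i}=1$ and $\mathbb E_\omega V_1V_2=a^{\beta_1+\beta_2}$. Put $G=V_1\Phi^{(d_1)}+c(m)V_2\Phi^{(d_2)}$, which is a signed sum of coherent corrections. Then
$$\frac{\mathbb E_\omega[G\,\partial_zG]}{\phi}=-E+\frac{\big\{(\Phi^{(d_1)})^2+c(m)^2(\Phi^{(d_2)})^2\big\}'}{2\phi}.$$
The last term is $\phi$ times an odd polynomial in $z$, and it does not depend on $a$. On the sphere it is therefore a combination of the coherent terms $\|a\|^{2i}\Phi^{(2i)}$, $i\ge1$. Take this combination as $L$. ∎

### A.3 Proof of Lemma 4.7

As before, it suffices to treat $E=a^\beta z^l\phi(z)$, with $d=|\beta|\ge1$ and $d+l$ odd. The $(d-1)$-fold antiderivative of $z^l\phi$, taken from zero, is even. Multiply it by an even smooth cutoff that equals one on $[-R,R]$, vanishes for $|z|\ge R'=R+1/R$, and has $j$th derivative $O(R^j)$. Call the product $\rho_1$. Each derivative of $\rho_1$ has $L^1$ norm bounded by a constant times a power of $R$.

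Define $\rho$ on $\mathbb R^D$ by $\hat\rho(\xi)=\hat\rho_1(\|\xi\|)$. Fourier inversion shows that $\rho$ is smooth and that $\|\partial^\beta\rho\|_\infty\le CR^{A_0}$.

Because $\hat\rho_1$ is even and entire, $\hat\rho$ extends to the entire function $\hat\rho_1(\sqrt{\xi^\top\xi})$. Since $|\mathrm{Im}\sqrt{\xi^\top\xi}|\le\|\mathrm{Im}\,\xi\|$, the extension is bounded by $\|\rho_1\|_1e^{R'\|\mathrm{Im}\,\xi\|}$. By the Paley–Wiener–Schwartz theorem, such a function is the transform of a distribution supported in the ball of radius $R'$.

Every one-dimensional marginal of $\rho$ is $\rho_1$. Comparing Fourier transforms, the marginal of $\nu=\partial^\beta\rho$ in direction $a$ is $a^\beta\rho_1^{(d)}$. Its integral up to $z$ is $a^\beta\rho_1^{(d-1)}(z)$, which equals $E$ for $|z|\le R$. Finally, $\int\nu=0$ because $d\ge1$. ∎

### A.4 Proof of Proposition 4.8

Let $K=2k+3$ and $\bar\lambda=2-\lambda$. Then $B\varepsilon^2\bar\lambda=\lambda$ and $1/N\le\lambda\le1$. Let $L_n$ bound the derivatives of $f_n$ of orders $0,\dots,K+2$ on a small fixed ball. For a large fixed $r$, w.o.p. $N^{-1}\sum_nL_n^r\le C$, and hence $\max_nL_n\le N^\eta$. Fix such a dataset.

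**Moments.** If $\mathbb E[Y\mid X]=0$ and $r\ge2$, then $\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2$ (Rio, 2009, Proposition 2.1). The vector version follows by projecting onto an independent Gaussian vector.

The conditional mean of the unprojected update (1) is $(1-\lambda)u+O(\lambda\varepsilon\|u\|^2)$. For $\|u\|\le N^{1/4}$, its norm is at most $(1-\lambda/2)\|u\|$. The noise consists of $B$ martingale increments, each of $L^r$ norm $O(\varepsilon)$. Projection does not increase the norm, so
$$\|u_t\|_r^2\le(1-\lambda/2)\|u_{t-1}\|_r^2+C\lambda .$$
Thus $\|u_t\|_r\le C$ for $t\ge t_1=\lceil\lambda^{-1}\log N\rceil$, and the same holds before projection. For $r$ large enough, the projection and the event $\|u_t\|>N^\eta$ contribute less than the remainders below.

**One step.** The conditional characteristic function of the unprojected update is
$$e^{i\xi^\top u}\Big[\frac1N\sum_n\exp\{-i\varepsilon\bar\lambda\,\xi^\top f_n(\varepsilon u)\}\Big]^B .$$
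For $\|u\|\le N^\eta$ and complex $\|\xi\|\le2N^\eta$, expand the logarithm of the bracket, multiply by $B=\lambda/(\bar\lambda\varepsilon^2)$, and exponentiate. The standardization of the $f_n$ gives
$$e^{i(1-\lambda)\xi^\top u-\lambda\bar\lambda\,\xi^\top\xi/2}\Big\{1+\lambda\sum_{j=1}^{K-1}\varepsilon^jP_j(\xi,u)+O(\lambda\varepsilon^KN^{C\eta})\Big\}.\tag{10}$$
The $P_j$ are polynomials that vanish at $\xi=0$, with bounded coefficients determined by $\hat m$ and $\lambda$. The remainder is holomorphic in $\xi$, so Cauchy's estimates give the same bound for its derivatives.

Let $\varphi_t$ be the characteristic function of $u_t$. Let $\|\cdot\|_{(l)}$ be the $C^l$ norm on the real ball $\|\xi\|\le N^\eta$. Define
$$\mathcal T_0\varphi(\xi)=e^{-\lambda\bar\lambda\|\xi\|^2/2}\varphi((1-\lambda)\xi),\qquad \mathcal T_j\varphi(\xi)=e^{-\lambda\bar\lambda\|\xi\|^2/2}\,[P_j(\xi,-i\partial)\varphi]((1-\lambda)\xi).$$
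For $t>t_1$, (10) gives
$$\varphi_t=\mathcal T_0\varphi_{t-1}+\lambda\sum_{j=1}^{K-1}\varepsilon^j\mathcal T_j\varphi_{t-1}+O(\lambda\varepsilon^{K-1}).\tag{11}$$
For small $\eta$, this holds in each of the finitely many norms $\|\cdot\|_{(l)}$ used below.

**An approximate fixed point.** Seek $\varphi_*=e^{-\|\xi\|^2/2}(1+\sum_{j<K}\varepsilon^jb_j)$, with polynomials $b_j$ vanishing at zero. Since $\lambda\bar\lambda+(1-\lambda)^2=1$, the fixed point equation at order $j$ has the form
$$b_j(\xi)-b_j((1-\lambda)\xi)=\lambda\,c_j(\xi).$$
The polynomial $c_j$ vanishes at zero and is determined by the earlier terms. Solve by multiplying its part of degree $d$ by $\lambda/\{1-(1-\lambda)^d\}$, a number in $[1/d,1]$. The constant sequence $\varphi_*$ then satisfies (11).

**Stability.** Put $\Delta_t=\varphi_t-\varphi_*$. Every term of the recursion for $\Delta_t$, and hence also its remainder, vanishes at zero. For any $\Delta$ with $\Delta(0)=0$, and with $\varrho=(1-\lambda)^i$,
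$$\mathcal T_0^i\Delta(\xi)=e^{-(1-\varrho^2)\|\xi\|^2/2}\Delta(\varrho\xi),\qquad \|\mathcal T_0^i\Delta\|_{(l)}\le CN^\eta\varrho\,\|\Delta\|_{(l)}\quad(l\ge1).$$
Also $\|\mathcal T_j\Delta\|_{(l)}\le CN^{C\eta}\|\Delta\|_{(l+l_1)}$, where $l_1$ bounds the degrees of the $P_j$. Iterate (11) over $t_1$ steps, using $(1-\lambda)^{t_1}\le1/N$ and $\lambda\sum_i(1-\lambda)^i\le1$. For $i\ge1$,
$$\sup_{t\ge(i+1)t_1}\|\Delta_t\|_{(l)}\le\varepsilon^{1/2}\sup_{t\ge it_1}\|\Delta_t\|_{(l+l_1)}+\varepsilon^{K-2}.$$
The moment bounds give $\|\Delta_t\|_{(l)}\le C$ for $t\ge t_1$. After $2K$ applications, $\|\Delta_t\|_{(1)}=O(\varepsilon^{K-2})$ for $t\ge t_0=(2K+1)t_1$.

The characteristic function of $y_t$ is $\varphi_t(\sqrt{1-s^2}\,\xi)e^{-s^2\|\xi\|^2/2}$. Let $p$ be the real part of the inverse transform of the same expression with $\varphi_*$. It has the stated form. The Gaussian factor makes frequencies beyond $N^\eta$ negligible, so the two densities differ uniformly by $O(\varepsilon^{K-2})$. Integrating over $\|y\|\le N^\eta$, and using the moment bounds outside, gives an $L^1$ error $O(\varepsilon^{K-3})=O(N^{-k})$. ∎

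### A.5 Proofs of Theorem 4.1 and Corollary 4.3

Work on the event, which holds w.o.p., where $\hat m$ is bounded and Proposition 4.8 applies.

**The law of a draw.** On $\|y\|\le\log N$ we have $p/\phi_D=1+o(\kappa)$. The same holds for $q/\phi_D$ in case (i).

In case (ii), the difference $q-\phi_D$ is $O(\varepsilon R^{A_0})$. It is supported in $\|y\|\le R+1/R$, where $\phi_D\ge c\alpha_0$. Moreover, $R^2\le C\log(1/\alpha_0)$. With $A=A_0+D+2$, the assumption on $\alpha_0$ again gives $q/\phi_D=1+o(\kappa)$.

Hence $w=q/p$ throughout $\|y\|\le\log N$. Outside this ball, $|p|$ and $|q|$ have negligible mass. Conditionally on the past, the sub-probability density of an accepted $y$ in any round is therefore $(1-\kappa)q+O(N^{-k})$ in $L^1$. Summing over rounds, each of which rejects with probability at most $2\kappa$, gives
$$\|Q^u-q\|_{L^1}=O(N^{-k}).\tag{12}$$
It also shows that $Q^u$ has a bounded fourth moment. Both statements hold for every later draw, conditionally on the earlier ones.

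**Calibration.** Put $U_v^0=F(\hat a,T,\hat m)$. In case (i), (12) gives $U_v=U_v^0+O(N^{-k})$, and (6) finishes the proof.

In case (ii), the same equality holds when $|T|\le R$. If $T<-R$, then both $U_v$ and $U_v^0$ are at most $\Phi(-R)+O(\varepsilon)<\alpha_0$. If $T>R$, both exceed $1-\alpha_0$. Thus, for $\alpha\in[\alpha_0,1-\alpha_0]$,
$$\{U_v^0\le\alpha-CN^{-k}\}\subseteq\{U_v\le\alpha\}\subseteq\{U_v^0\le\alpha+CN^{-k}\},$$
and (6) applies again.

**Distance.** Let $\tilde Q$ be the probability law proportional to $q\,\mathbf 1(\|y\|\le\log N)$. A maximal coupling, (12) and the fourth moment bounds give $W_2^2(Q^u,\tilde Q)=O(N^{-k/2})=O(1/N)$.

Relative to the standard Gaussian, $W_2^2\le2\,\mathrm{KL}$ (Talagrand, 1996), and $\mathrm{KL}\le\chi^2$. Therefore
$$W_2^2\big(\tilde Q,\mathcal N(0,I)\big)\le C\int\frac{(q-\phi_D)^2}{\phi_D}+O(1/N).$$
The integral is $O(N^{-1/2})$ in case (i), and $O(R^{2A_0+D}/(N\alpha_0))$ in case (ii). The cost was computed in Section 5. This proves Theorem 4.1.

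**Finitely many draws.** By the conditional form of (12), the $J$ draws are within $O(JN^{-k})$ in total variation of independent draws from $Q$. For independent draws, the probability in Corollary 4.3 is $\mathbb E\Psi(U_v)$, where $\Psi(x)=\mathbb P\{\mathrm{Bin}(J,x)\le i-1\}$. The function $\Psi$ decreases from one to zero and has integral $i/(J+1)$. Integration by parts gives $|\mathbb E\Psi(U_v)-i/(J+1)|\le\mathrm{Cal}_0$. ∎

### A.6 Proof of Theorem 4.2

The proof shows that calibration forces the projected means of $Q$ to contain a term that is nonlinear in the contrast. The following lemma controls the error in this argument.

**Lemma A.1.** *Let $\psi$ be nondecreasing, let $V^2=\int(\psi(z)-z)^2\phi(z)\,dz$, and let $R\ge2$. Let $\Omega$ be the set of $(z,t)$ with $|z|\le R$ and $t$ strictly between $z$ and $\psi(z)$. Then*
$$\iint_\Omega|t-z|\{\phi(z)+\phi(t)\}\,dz\,dt\le CR^4V^2 .$$

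*Proof.* The part containing $\phi(z)$ is at most $V^2/2$. If $|t|>R$, then $\phi(t)\le\phi(z)$.

For $|t|\le R$, monotonicity shows that the section of $\Omega$ at $t$ is an interval with endpoint $t$ and length $l\le2R$. On its subinterval of length $l/(2R^2)$ next to $t$, we have $\phi(z)\ge\phi(t)/e$. The integral of $|t-z|\phi(t)$ over the section is therefore at most $4eR^4$ times that of $|t-z|\phi(z)$. ∎

Write $\epsilon_0=\sup\mathrm{Cal}_{\alpha_0}$, $\delta=\sup\mathrm{Dist}+1/N$ and $\alpha_1=\max(\alpha_0,1/N)$. Choose $R$ by $\Phi(-R)=\alpha_1$. If $c$ is small, then $2\le R\le\sqrt{2\log N}$. In this proof $\theta$ is the true mean and $\vartheta$ is a draw from $Q$.

**Step 1: invariance.** Let $y=\hat\theta$ be the sample mean. The variables $y_i/\theta_i$ are independent Gamma variables with shape and rate $N$. The ratios $x_{ni}/y_i$ are independent of $y$, and their law does not depend on $\theta$. Collect these ratios and the auxiliary randomness in $\omega$, so that $Q$ is a function of $(y,\omega)$.

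Put $\tilde u_i=\sqrt N(\vartheta_i/y_i-1)$. Let $V(y,\omega)$ be the $W_2$ distance from the law of $\tilde u$ under $Q$ to $\mathcal N(0,I)$. We have $\tilde u=Mu$, where $M=\mathrm{diag}(y)^{-1}\hat C$ satisfies $\mathbb E[1\wedge\|M-I\|^2]=O(1/N)$. Hence $\mathbb E_\theta[1\wedge V^2]\le C\delta$.

On $\{V>1\}$, replace $Q$ by the law that makes $\tilde u$ standard normal. The calibration error is then at most $\epsilon_0+C\delta$, and $\mathbb E_\theta V^2\le C\delta$.

Let $\mu(d\theta)=d\theta/(\theta_1\theta_2)$ on $(0,\infty)^2$, and put $Z_i=\sqrt N(\theta_i/y_i-1)$. Scale invariance gives
$$\int\mathbb E_\theta\,h(y,\theta,\omega)\,\mu(d\theta)=\int\mathbb E\,h\big(y,\,y(1+\varepsilon Z),\,\omega\big)\,\mu(dy).\tag{13}$$
On the right, $Z$ and $\omega$ are independent, and the product is coordinatewise.

Fix a nonzero smooth function $\varpi\ge0$ with compact support $S\subset(1,2)^2$. For $y\in S$, the point $y(1+\varepsilon Z)$ lies in $[1,2]^2$ with probability at least $1/2$. So (13) yields
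$$\int_S\mathbb E_\omega V^2\,d\mu\le C\delta.\tag{14}$$

**Step 2: weighted calibration.** For $v\in\{e_1,e_2,e_1+e_2\}$, define
$$\sigma_v(y)=(v_1^2y_1^2+v_2^2y_2^2)^{1/2},\qquad a_i=\frac{v_iy_i}{\sigma_v},\qquad \Gamma_v=\sigma_v(a_1^3+a_2^3).$$
Let $\psi_v(z)$ be the $\Phi(z)$-quantile of $a^\top\tilde u$ under $Q$. Then $\int(\psi_v-z)^2\phi\,dz\le V^2$. On the right side of (13), the event $U_v\le\Phi(z)$ agrees almost surely with $a^\top Z\le\psi_v(z)$.

The density of $Z_i$ is proportional to $(1+\varepsilon z)^{-N-1}e^{-N/(1+\varepsilon z)}$. Expanding its logarithm shows that it equals
$$\phi(z)\big\{1+\varepsilon\big[z+\tfrac23(z^3-3z)\big]\big\}+O(\varepsilon^2)$$
in $L^1$ with weight $1+z^2$. Expand $\varpi\sigma_v$ around $y$, and use (5) and $y_i\partial_i\sigma_v=\sigma_va_i^2$. Uniformly in $t$ and $y\in[1,2]^2$,
$$\mathbb E\big[(\varpi\sigma_v)(y(1+\varepsilon Z))\,\mathbf 1(a^\top Z\le t)\big]=\varpi\sigma_v\Phi(t)-\varepsilon h_v(y,t)+O(\varepsilon^2),$$
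where
$$h_v(y,t)=\phi(t)\Big\{\sum_iv_i\big(y_i\varpi+y_i^2\partial_i\varpi\big)+\varpi\,\Gamma_v\,\frac{2t^2+1}{3}\Big\}.$$
Integrate the calibration bound against $\varpi\sigma_v\,d\mu$ and apply (13). Values $y\notin[1,2]^2$ contribute an exponentially small amount. For $|z|\le R$, this gives
$$\Big|\int_S\mathbb E_\omega\big[\varpi\sigma_v\{\Phi(\psi_v(z))-\Phi(z)\}-\varepsilon h_v(y,\psi_v(z))\big]d\mu\Big|\le C(\epsilon_0+\delta).\tag{15}$$

**Step 3: integration over levels.** For $|z|\le R$ and all $t$,
$$|\phi(t)-\phi(z)|\le CR|t-z|\{\phi(t)+\phi(z)\},\qquad |\partial_th_v(y,t)|\le CR^3\{\phi(t)+\phi(z)\}.$$
Use the first bound and Lemma A.1 on $|z|\le R$, and Cauchy–Schwarz on $|z|>R$. This gives
$$\int_{-R}^R\{\Phi(\psi_v(z))-\Phi(z)\}\,dz=\int\psi_v\phi\,dz+O\big(R^5V^2+\sqrt{\alpha_1}\,V\big).$$
Next use the second bound, splitting $\Omega$ according to whether $|t-z|\le\sqrt\varepsilon$. Lemma A.1 gives
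$$\int_{-R}^R|h_v(y,\psi_v(z))-h_v(y,z)|\,dz\le CR^3\big(\sqrt\varepsilon+R^4V^2/\sqrt\varepsilon\big).$$
Integrate (15) over $|z|\le R$ and apply (14):
$$\Big|\int_S\Big[\varpi\,\mathbb E_\omega\Big(\sigma_v\int\psi_v\phi\,dz\Big)-\varepsilon\int_{-R}^Rh_v(y,z)\,dz\Big]d\mu\Big|\le C\big(R\epsilon_0+R^5\delta+\sqrt{\alpha_1\delta}\big)+o(\varepsilon).\tag{16}$$

**Step 4: linearity.** The quantity $\sigma_v\int\psi_v\phi\,dz=\sum_iv_iy_i\,\mathbb E_Q\tilde u_i$ is linear in $v$. So is the first term of $h_v$. Add the expressions inside the absolute value in (16) for $e_1$ and $e_2$, and subtract the one for $e_1+e_2$. All linear terms cancel, whereas
$$\Gamma_{e_1}+\Gamma_{e_2}-\Gamma_{e_1+e_2}=\frac{y_1y_2(y_1+y_2)}{y_1^2+y_2^2}>0 .$$
Hence, for an absolute constant $c_1>0$ and large $N$,
$$c_1N^{-1/2}\le R\epsilon_0+R^5\delta+\sqrt{\alpha_1\delta}.$$
If the hypothesis of the theorem held and its conclusion failed, the right side would be at most $\{C\sqrt c+o(1)\}N^{-1/2}$. This is impossible for small $c$. ∎

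### A.7 Proof of Proposition 4.4

Write $\theta_\star=(b,0)$ and $U_\pm=Q\{\vartheta_1\pm\vartheta_2^2\le b\}$. If both calibration errors are at most $\epsilon_0$ for every $b$, then a draw $\vartheta$ from $Q$ satisfies
$$\mathbb P(|\vartheta_1-b|<\vartheta_2^2)\le\mathbb E(U_--U_+)\le2\epsilon_0 .$$
Now draw $b$ uniformly from $[0,1]$. Since $\mathrm{Dist}\to0$, with probability bounded below we have $\hat\theta_1\in[1/4,3/4]$, $|\vartheta_1-\hat\theta_1|\le\varepsilon$ and $|\vartheta_2|\ge\varepsilon$. On this event, the conditional density of $b$ given the data and $\vartheta$ is at least $c/\varepsilon$ within $2\varepsilon$ of $\hat\theta_1$. The probability on the left, averaged over $b$, is therefore at least $c'\varepsilon$. ∎
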